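\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathfrak i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Ran}{\mathrm{Ran}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title[Sharp bounds for eigenvector localization]{Sharp eigenvalue bounds for identifying localized eigenvectors by a complex shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ovall and Reid search for eigenvectors of a selfadjoint elliptic operator $\cL$ that are localized in a region $R$ by computing eigenvalues of $\cL_s=\cL+\ii s\chi_R$. The existing justification of their method requires $s$ to be small compared with a spectral gap. We give estimates for every $s>0$. Let $(\lambda,\psi)$ be an eigenpair of $\cL$ with the fraction $\delta^2$ of $\|\psi\|^2$ outside $R$, and let $N$ be the number of eigenvalues of $\cL$ within distance $r$ of $\lambda$. If $r\geq Cs\log(1+\delta\sqrt N)$, as is the case for all large $r$, then $\cL_s$ has an eigenvalue within $Cs\log(1+N\delta^2)$ of $\lambda+\ii s$, where $C$ is an absolute constant. Eigenvector estimates are also proved. In each dimension $d\geq2$, Schr\"odinger operators show that the eigenvalue bound has the optimal order. In the limit $r/s\to\infty$, the worst-case distance is exactly $Ns\delta^2$ for odd $N\leq1/\delta$, and it is asymptotic to $(s/\pi)\log(N\delta^2)$ as $\delta\to0$ and $N\delta^2\to\infty$. In particular, the bound $s\delta$ does not hold unconditionally.
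\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
Our subject is the estimate that underlies a method of Ovall and Reid~\cite{OR21,OR23} for finding localized solutions of the eigenvalue problem
\begin{align}\label{ModelProblem}
\cL\psi\doteq-\nabla\cdot(A\nabla\psi)+V\psi=\lambda\psi\mbox{ in }\Omega\quad,\quad\psi=0\mbox{ on }\partial\Omega~.
\end{align}
Here $\Omega\subset\RR^d$ is bounded, open and connected, $0\leq V\in L^\infty(\Omega)$, and the real symmetric matrix $A(x)$ is bounded and uniformly positive definite. Thus $\cL$ is selfadjoint on $L^2(\Omega)$ and has compact resolvent. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of this space. For a non-empty open proper subset $R\subset\Omega$, called a subdomain, localization in $R$ is measured by
\begin{align*}
\delta(v,R)=\|v\|_{L^2(\Omega\setminus R)}/\|v\|_{L^2(\Omega)}~.
\end{align*}
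The method is designed for the following task.
\begin{equation}\tag{T}\label{KeyTask}
\parbox{\dimexpr\linewidth-5em}{For prescribed $R$, $[a,b]$ and $\delta^*$, decide whether $\cL$ has eigenpairs $(\lambda,\psi)$ with $\lambda\in[a,b]$ and $\delta(\psi,R)\leq\delta^*$, and compute them if it does.}
\end{equation}
One chooses $s>0$ and looks near $[a,b]+\ii s$ for eigenvalues of
\begin{align*}
\cL_s=\cL+\ii s\,\chi_R\quad,\quad\Dom(\cL_s)=\Dom(\cL)~.
\end{align*}
This is reliable only if a localized eigenvector of $\cL$ always produces such an eigenvalue.

We first describe what is known about this question. For a finite set $M\subset\Spec(\cL_s)$, let $E(M,\cL_s)$ be the sum of the corresponding generalized eigenspaces, and put
\begin{align*}
\varepsilon(\psi,M)=\inf_{v\in E(M,\cL_s)}\|\psi-v\|/\|\psi\|~,
\end{align*}
so that $\varepsilon(\psi,\emptyset)=1$. For an eigenpair $(\lambda,\psi)$ of $\cL$ with $\delta=\delta(\psi,R)$, the main theorem of the preprint~\cite[Theorem 2.2]{OR21} asserts that
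\begin{align}\label{ORBound}
\dist(\lambda+\ii s,\Spec(\cL_s))\leq s\delta\quad,\quad
\varepsilon(\psi,M)\leq\frac{s\delta}{\dist(\lambda+\ii s,\Spec(\cL_s)\setminus M)}~,
\end{align}
where $s>0$ is arbitrary and $M$ contains the eigenvalue nearest to $\lambda+\ii s$. The proof treats $\cL_s$ as a normal operator. In general it is not normal, because $\cL$ does not commute with $\chi_R$. As reported in~\cite{DO}, the published version~\cite{OR23} assumes that $s$ is sufficiently small. The best quantitative result that we know of is due to Darrow and Ovall~\cite[Theorem 2.5]{DO}. Let $g=\dist(\lambda,\Spec(\cL)\setminus\{\lambda\})$, and let $\bar\delta$ be the maximum of $\delta(\cdot,R)$ over the eigenspace $E(\lambda,\cL)$. They prove that
\begin{align}\label{DOBound}
\dist(\lambda+\ii s,\Spec(\cL_s))\leq\frac{s\bar\delta^2}{1-2s/g}\quad\mbox{ if }s<g/2~.
\end{align}
This is quadratic in the localization measure. However, a single nearby eigenvalue makes it inapplicable, and it is informative only if the whole eigenspace is localized.

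We replace the gap by a count. Let $N(\lambda,r)$ be the number of eigenvalues of $\cL$ in $(\lambda-r,\lambda+r)$, with multiplicity. For all $s,r>0$, with $N=N(\lambda,r)$, we prove in Theorems~\ref{KeyTheorem} and~\ref{KeyTheorem2} that
\begin{align}
\dist(\lambda+\ii s,\Spec(\cL_s))&\leq\frac{Ns\delta^2}{1-\vartheta}\quad\mbox{ if }\quad\vartheta\doteq\frac{100Ns\delta^2(s+2r)}{r^2}<1~,\label{Main1}\\
\min\{r,\,\dist(\lambda+\ii s,\Spec(\cL_s))\}&\leq s(1+12\delta^2)\Big(12+\frac1\pi\log(1+N\delta^2)\Big)~.\label{Main2}
\end{align}
Each theorem includes an estimate of $\varepsilon(\psi,M)$. Together they bound the distance by a constant times $s\log(1+N\delta^2)$, as soon as $r$ exceeds a constant times $s\log(1+\delta\sqrt N)$. For $d\geq2$, Theorem~\ref{Sharpness} shows that this order is optimal for all $N\geq1$ and $0<\delta<1$, and that neither the leading constant $1$ in~\eqref{Main1} nor the constant $1/\pi$ in~\eqref{Main2} can be lowered. Thus the first bound in~\eqref{ORBound} is improved when $\vartheta\leq1/2$ and $N\delta<1/2$, and it can fail when $N\delta$ is large. We also show, in Proposition~\ref{Isolated}, that the condition $s<g/2$ in~\eqref{DOBound} can be relaxed to $s\bar\delta<g/2$, with $2s/g$ replaced by $2(s\bar\delta/g)^2$.

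Several of our tools come from earlier work on non-normal operators. Davies and Simon~\cite[Theorem 6.3]{DS} proved that $\|(B-z)^{-1}\|\leq\cot(\pi/4n)/\dist(z,\Spec(B))$ for an $n\times n$ matrix $B$, when $z\notin\Spec(B)$ is not interior to the numerical range. We use their idea of combining a triangular form with the sign of the imaginary part of the inverse, and also their extremal matrix. Kahan~\cite{Kahan} showed that a non-Hermitian perturbation moves the eigenvalues of an $n\times n$ Hermitian matrix by at most $O(\log n)$ times its norm, and that the logarithm is needed; see also Pokrzywa~\cite{Pok}. In these results $n$ is the dimension of the whole space. The combination of a determinant bound with the maximum principle is familiar from the passage from quasimodes to resonances, in the work of Stefanov and Vodev~\cite{SV} and Tang and Zworski~\cite{TZ}, and Stefanov~\cite{Stef} applied it to absorbing potentials in the semiclassical limit. Recently, Colbrook and Marletta~\cite{CM} used global Schatten norm bounds to prove that domain truncations with a dissipative barrier lose no spectrum in the limit. What is added here is the sharp joint dependence on $\delta^2$ and on a local count for the selfadjoint operator.

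Section~\ref{Theory} contains the upper bounds and matrix examples that illustrate them. Section~\ref{Template} draws the consequences for~\eqref{KeyTask}. In Section~\ref{Realization} the matrix examples are transferred to Schr\"odinger operators, which proves sharpness. Section~\ref{Conclusions} lists what remains open.

\section{Theoretical Results and Illustrations}\label{Theory}
The aim of this section is to make the following statement precise.
\begin{quote}
A localized eigenvector makes the resolvent of $\cL_s$ at $\lambda+\ii s$ as large as $1/(s\delta^2)$. Without a nearby eigenvalue of $\cL_s$, this is possible only if $\cL$ has many eigenvalues near $\lambda$.
\end{quote}
Throughout, $(\lambda,\psi)$ is an eigenpair of $\cL$ with $\|\psi\|=1$, the numbers $s,r>0$ are arbitrary, and
\begin{align*}
\delta=\delta(\psi,R)\quad,\quad N=N(\lambda,r)\geq1\quad,\quad\rho=\frac{r^2}{s+2r}~.
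\end{align*}
We set $H=\lambda-\cL$, $Q=\chi_{\Omega\setminus R}$ and
\begin{align*}
T=\lambda+\ii s-\cL_s=H+\ii sQ~.
\end{align*}
Then $H\psi=0$ and $(Q\psi,\psi)=\delta^2$, and an eigenvalue $\mu$ of $\cL_s$ corresponds to the eigenvalue $\nu=\lambda+\ii s-\mu$ of $T$. The proofs use only that $H$ is selfadjoint with compact resolvent and that $0\leq Q\leq I$. They therefore apply to matrices, and to the Hilbert space setting of~\cite{DO}. Since $\Im(Tv,v)=s(Qv,v)$, the spectrum of $T$ lies in the strip $\Sigma=\{z:\,0\leq\Im z\leq s\}$, and
\begin{align}\label{StripBound}
\|(T-z)^{-1}\|\leq1/\dist(z,\Sigma)\quad\mbox{ for }z\notin\Sigma~.
\end{align}

Spectral projectors of $T$ need not be orthogonal, so we remove eigenvalues by compression. For finite $M\subset\Spec(\cL_s)$, let $\Pi_M$ be the orthogonal projector onto $E(M,\cL_s)^\perp$, and let $T_M=H_M+\ii sQ_M$ be the compression of $T$ to this space, defined on $\Dom(\cL)\cap E(M,\cL_s)^\perp$. As $E(M,\cL_s)$ is a finite dimensional subspace of $\Dom(\cL)$, the off-diagonal blocks of $H$ are bounded. Hence $H_M$ is selfadjoint with compact resolvent, and~\eqref{StripBound} holds for $T_M$. The invariance of $E(M,\cL_s)$ gives
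\begin{align}\label{Intertwine}
T_M\Pi_M=\Pi_MT\quad\mbox{ on }\Dom(\cL)~.
\end{align}
So $\Pi_M$ is a similarity between the restriction of $T$ to the complementary spectral subspace and $T_M$. The eigenvalues of $T_M$ are therefore the numbers $\lambda+\ii s-\mu$ with $\mu\in\Spec(\cL_s)\setminus M$, with unchanged algebraic multiplicities.

The first of two preparatory results is the source of the factor $\delta^2$.
\begin{proposition}\label{Quadratic}
Let $M\subset M'\subset\Spec(\cL_s)$ be finite, with $\lambda+\ii s\notin\Spec(\cL_s)\setminus M$. Let $\nu_1,\ldots,\nu_n$ be the eigenvalues of $T$ corresponding to $M'\setminus M$, repeated by algebraic multiplicity. Then
\begin{align}\label{QuadraticBound}
\varepsilon(\psi,M)^2\leq s\delta^2\Big(\sum_{j=1}^n\frac{\Im\nu_j}{|\nu_j|^2}+\|T_{M'}^{-1}\|\Big)\quad,\quad
\varepsilon(\psi,M)\leq s\delta\,\|T_M^{-1}\|~.
\end{align}
In particular, if $T$ is invertible, then $s\delta^2\|T^{-1}\|\geq1$.
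\end{proposition}
\begin{proof}
From $T\psi=\ii sQ\psi$ and~\eqref{Intertwine} we get
\begin{align*}
\Pi_M\psi=\ii s\,(T_M^{-1}\Pi_MQ^{1/2})\,Q^{1/2}\psi~.
\end{align*}
Since $\|\Pi_M\psi\|=\varepsilon(\psi,M)$ and $\|Q^{1/2}\psi\|=\delta$, the second inequality follows. For the first, write $\Im B=(B-B^*)/(2\ii)$, and observe that
\begin{align*}
G\doteq-\Im(T_M^{-1})=s\,T_M^{-1}Q_M(T_M^{-1})^*\geq0~.
\end{align*}
Thus $s\|T_M^{-1}\Pi_MQ^{1/2}\|^2=\|G\|$, and $\varepsilon(\psi,M)^2\leq s\delta^2\|G\|$.

Decompose $E(M,\cL_s)^\perp$ as the orthogonal sum of $E_1=\Pi_ME(M',\cL_s)$ and $E_2=E(M',\cL_s)^\perp$, with projectors $P_1$ and $P_2$. The space $E_1$ is invariant under $T_M$, with eigenvalues $\nu_1,\ldots,\nu_n$. So $T_M^{-1}$ is block triangular, with diagonal blocks $(T_M|_{E_1})^{-1}$ and $T_{M'}^{-1}$. From $G=G^{1/2}P_1G^{1/2}+G^{1/2}P_2G^{1/2}$ we obtain
\begin{align*}
\|G\|\leq\|P_1GP_1\|+\|P_2GP_2\|\leq\operatorname{tr}(P_1GP_1)+\|T_{M'}^{-1}\|~.
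\end{align*}
The trace equals $-\sum\Im(1/\nu_j)=\sum\Im\nu_j/|\nu_j|^2$. The last assertion is the case $M=M'=\emptyset$.
\end{proof}

The second result brings in the count $N$. Let $Y$ consist of the $v\in\Dom(\cL)$ that are orthogonal to all eigenvectors of $\cL$ with eigenvalues in $(\lambda-r,\lambda+r)$. This imposes $N$ linear conditions, and $\|Hv\|\geq r\|v\|$ for $v\in Y$.

\begin{proposition}\label{Local}
Let $x\in\RR$ and $y>0$ be such that $\|(T-x)v\|\geq8y\|v\|$ for all $v\in Y$, and let $Z=\{z:\,|z-x+\ii y|\leq4y\}$.
\begin{enumerate}[(a)]
\item If $\nu_1,\ldots,\nu_n\in Z$ are eigenvalues of $T$, none repeated more often than its algebraic multiplicity, then
\begin{align*}
\sum_{j=1}^n\log\frac{8y}{|\nu_j-x+\ii y|}\leq N\log8\quad,\quad n\leq3N~.
\end{align*}
\item If $T_M$ has no eigenvalue in $Z$, then
\begin{align*}
\|(T_M-z)^{-1}\|\leq\frac{e^{7N}}{y}\ \mbox{ for }|z-x|\leq y\quad,\quad\|(T_M-x)^{-1}\|\leq\frac{11N}{y}~.
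\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
By~\eqref{StripBound}, $K=\ii y(T-x+\ii y)^{-1}$ is a compact contraction. For $v\in Y$,
\begin{align*}
\|(T-x+\ii y)v\|^2=\|(T-x)v\|^2+2ys(Qv,v)+y^2\|v\|^2\geq(8y)^2\|v\|^2~.
\end{align*}
Hence $\|Kf\|\leq\|f\|/8$ on the closed subspace $\{f:\,Kf\in Y\}$, which has codimension at most $N$. The singular values of $K$ therefore satisfy $\sigma_1\leq1$ and $\sigma_{N+1}\leq1/8$. Weyl's inequality~\cite[Chapter II, \S3]{GK} states that the modulus of a product of $n$ eigenvalues of a compact operator is at most $\sigma_1\cdots\sigma_n$. Applied to the eigenvalues $\ii y/(\nu_j-x+\ii y)$ of $K$, it gives the first claim in (a). Each term of that sum is at least $\log2$, so $n\leq3N$.

For (b), let $K_M=\ii y(T_M-x+\ii y)^{-1}$. By~\eqref{Intertwine} this is a compression of $K$, so it obeys the same two singular value bounds. Truncating its singular values at $1/8$ gives
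\begin{align*}
K_M=K_0+F\quad,\quad\|K_0\|\leq1/8\quad,\quad\|F\|\leq7/8\quad,\quad\operatorname{rank}F\leq N~.
\end{align*}
For $|w|\leq4$, the hypothesis makes $I-wK_M$ invertible, and
\begin{align*}
I-wK_M=(I+X(w))(I-wK_0)\quad,\quad X(w)=-wF(I-wK_0)^{-1}\quad,\quad\|X(w)\|\leq7~.
\end{align*}
The function $p(w)=\det(I+X(w))$ is analytic and has no zeros for $|w|\leq4$, and $p(0)=1$. The finite dimensional space $\Ran X+\Ran X^*$ reduces $I+X$, which is the identity on the orthogonal complement. On this space, no singular value of $I+X$ exceeds $8$, and at most $N$ of them exceed $1$, because $\ker X$ has codimension at most $N$. Since $|p|$ is the product of these singular values,
\begin{align*}
|p(w)|\leq8^N\quad,\quad\|(I+X(w))^{-1}\|\leq8^N/|p(w)|~.
\end{align*}
Thus $\log(8^N/|p|)$ is a non-negative harmonic function in $|w|<4$. By Harnack's inequality it is at most $3N\log8$ for $|w|\leq2$. It follows that
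\begin{align*}
\|(I-wK_M)^{-1}\|\leq\tfrac43\,2^{9N}\leq e^{7N}\quad\mbox{ for }|w|\leq2~.
\end{align*}
The first bound in (b) now comes from the identity
\begin{align*}
(T_M-z)^{-1}=(\ii y)^{-1}K_M(I-wK_M)^{-1}\quad,\quad w=1+(z-x)/(\ii y)~.
\end{align*}
Cauchy's estimate on $|w|=2$ gives $\|K_M^k\|\leq\frac43\,2^{9N-k}$, and we also have $\|K_M^k\|\leq1$. Taking $w=1$,
\begin{align*}
y\,\|(T_M-x)^{-1}\|\leq\sum_{k\geq1}\|K_M^k\|\leq9N+\tfrac43\leq11N~,
\end{align*}
which is the second bound.
\end{proof}

We come to the first of our two main estimates. For $\omega\geq0$, let
\begin{align*}
B(\lambda,\omega)=\{z\in\CC:\,|\lambda+\ii s-z|^2\leq\omega(s-\Im z)\}
\end{align*}
be the closed disk of diameter $\omega$ whose highest point is $\lambda+\ii s$.

\begin{theorem}\label{KeyTheorem}
Let $\omega>0$, and let the finite set $M\subset\Spec(\cL_s)$ contain $\Spec(\cL_s)\cap B(\lambda,\omega)$. Then
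\begin{align}\label{EigenvectorCloseness}
\varepsilon(\psi,M)^2\leq Ns\delta^2\Big(\frac1\omega+\frac{100}\rho\Big)~.
\end{align}
If $\vartheta=100Ns\delta^2/\rho<1$, then $\cL_s$ has an eigenvalue in $B(\lambda,\omega_0)$, where $\omega_0=Ns\delta^2/(1-\vartheta)$. In particular,~\eqref{Main1} holds.
\end{theorem}
\begin{proof}
Let $v\in Y$ be a unit vector and $m=\|Tv\|$. We have $s\|Qv\|^2\leq\Im(Tv,v)\leq m$, so $r\leq\|Hv\|\leq m+\sqrt{sm}$. Either $m\geq r$ or $(r-m)^2\leq sm$, and in both cases $m\geq\rho$. Proposition~\ref{Local} therefore applies with $x=0$ and $y=\rho/8$.

Form $M'$ by adding to $M$ all eigenvalues $\mu$ with $\lambda+\ii s-\mu\in Z$, and let $\nu_1,\ldots,\nu_n$ be as in Proposition~\ref{Quadratic}. That proposition applies because $\lambda+\ii s\in B(\lambda,\omega)$. The assumption on $M$ gives $\Im\nu_j/|\nu_j|^2<1/\omega$. By Proposition~\ref{Local}(a), the positive numbers
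\begin{align*}
w_j=\frac{\log(8y/|\nu_j+\ii y|)}{\log8}
\end{align*}
have sum at most $N$, and $n\leq3N$. Moreover, $1-w_j\leq\log(1+|\nu_j|/y)/\log8\leq|\nu_j|/(2y)$. Writing $1=w_j+(1-w_j)$, we find
\begin{align*}
\sum_{j=1}^n\frac{\Im\nu_j}{|\nu_j|^2}\leq\sum_{j=1}^n\Big(\frac{w_j}{\omega}+\frac1{2y}\Big)\leq\frac N\omega+\frac{12N}{\rho}~.
\end{align*}
Proposition~\ref{Local}(b) gives $\|T_{M'}^{-1}\|\leq88N/\rho$, so~\eqref{QuadraticBound} yields~\eqref{EigenvectorCloseness}.

If $\vartheta<1$ and $\omega>\omega_0$, the right side of~\eqref{EigenvectorCloseness} is less than $1$. Then $M=\emptyset$ cannot be admissible, so $B(\lambda,\omega)$ meets the spectrum. Let $\omega\downarrow\omega_0$ and use compactness.
\end{proof}

An eigenvector $\phi$ for the eigenvalue $\mu$ just found is itself localized when $\omega_0/s$ is small, since $s\,\delta(\phi,R)^2=s-\Im\mu\leq\omega_0$. When $N\delta^2$ is large, a much smaller distance bound follows from using both sides of the strip $\Sigma$.

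\begin{theorem}\label{KeyTheorem2}
The estimate~\eqref{Main2} holds. Furthermore, let $M\subset\Spec(\cL_s)$ be finite, and put
\begin{align*}
\ell=\min\{r,\,\dist(\lambda+\ii s,\Spec(\cL_s)\setminus M)\}~.
\end{align*}
If $\ell\geq2s(11+\log N)$, then
\begin{align}\label{EigenvectorCloseness2}
\varepsilon(\psi,M)\leq13(11+\log N)\,\frac{s\delta}{\ell}~.
\end{align}
\end{theorem}
\begin{proof}
We first show that, for any finite $M$ and any $h$ with $s<h\leq\ell/10$,
\begin{align}\label{ResolventBound}
\|T_M^{-1}\|\leq\frac6{h-s}+\frac Nh\,e^{\pi(11-\ell/h)}~.
\end{align}
Let $x_0=\ell-9h\geq h$. For $v\in Y$ we have $\|(T\mp x_0)v\|\geq(r-x_0-s)\|v\|\geq8h\|v\|$. Also, $T_M$ has no eigenvalue with $|z|\leq x_0+5h$, because $x_0+5h<\ell$. Proposition~\ref{Local}(b), with $x=\pm x_0$ and $y=h$, gives $\|(T_M-z)^{-1}\|\leq e^{7N}/h$ for $|z\mp x_0|\leq h$.

Define $\eta\in(0,(h-s)/2)$ by
\begin{align*}
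\frac1\eta=\frac2{h-s}+\frac{57N}{h}\,e^{-\pi x_0/h}~,
\end{align*}
and consider the rectangle $|\Re z|\leq x_0$, $-\eta\leq\Im z\leq h-\eta$. It contains no eigenvalue of $T_M$, so $u(z)=\log(\eta\|(T_M-z)^{-1}\|)$ is continuous and subharmonic there. On the horizontal sides $u\leq0$, by~\eqref{StripBound}. On the vertical sides $u\leq7N$. The function
\begin{align*}
q(z)=\frac2\pi\sum_\pm\arctan\frac{\sin(\pi(\Im z+\eta)/h)}{\sinh(\pi(x_0\pm\Re z)/h)}
\end{align*}
is harmonic inside the rectangle, since $\arctan(\sin\beta/\sinh\alpha)=\arg\tanh((\alpha+\ii\beta)/2)$ for $\alpha>0$. It is positive, and its boundary values on the open vertical sides are at least $1$. The maximum principle gives $u\leq7Nq$. Because $x_0\geq h$,
\begin{align*}
u(0)\leq\frac{28N\eta}{h\sinh(\pi x_0/h)}\leq\frac{57N\eta}{h}\,e^{-\pi x_0/h}\leq1~.
\end{align*}
So $\|T_M^{-1}\|\leq e/\eta$. As $2e<6$ and $57e<e^{2\pi}$, this proves~\eqref{ResolventBound}.

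For~\eqref{Main2} we may assume $\delta>0$, since otherwise $T\psi=0$. Take $M=\emptyset$ and $h=s(1+12\delta^2)$. There is nothing to prove if $\ell<10h$. Otherwise, Proposition~\ref{Quadratic} and~\eqref{ResolventBound} give
\begin{align*}
1\leq s\delta^2\|T^{-1}\|\leq\tfrac12+N\delta^2e^{\pi(11-\ell/h)}~.
\end{align*}
Hence $\ell/h\leq11+\pi^{-1}\log(2N\delta^2)$, which implies~\eqref{Main2}.

For~\eqref{EigenvectorCloseness2}, take $h=\ell/(11+\log N)\geq2s$. Then~\eqref{ResolventBound} gives $\|T_M^{-1}\|\leq13/h$, and we use the second inequality in~\eqref{QuadraticBound}.
\end{proof}

The two eigenvalue estimates combine into a single one.
\begin{corollary}\label{Unified}
If $r\geq1000\,s\log(1+\delta\sqrt N)$, then
\begin{align*}
\dist(\lambda+\ii s,\Spec(\cL_s))\leq230\,s\log(1+N\delta^2)~.
\end{align*}
For the operators in~\eqref{ModelProblem}, the hypothesis holds for all sufficiently large $r$.
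\end{corollary}
\begin{proof}
Let $t=\delta\sqrt N$. If $t\leq1$, then $r\geq500st$, and so $\vartheta=100t^2(s^2/r^2+2s/r)\leq1/2$. By~\eqref{Main1}, the distance is at most $2st^2\leq4s\log(1+t^2)$. If $t>1$, the right side of~\eqref{Main2} is at most
\begin{align*}
13\Big(\frac{12}{\log2}+\frac1\pi\Big)s\log(1+t^2)\leq230\,s\log(1+t^2)\leq460\,s\log(1+t)<r~,
\end{align*}
so the minimum in~\eqref{Main2} is the distance. Finally, $N(\lambda,r)=O(r^{d/2})$ as $r\to\infty$, by min-max comparison with the Dirichlet Laplacian on a cube containing $\Omega$.
\end{proof}

When $\lambda$ is well separated and its whole eigenspace is localized, a direct argument gives better constants. The next result contains~\eqref{DOBound}, and uses the same $g$ and $\bar\delta$.

\begin{proposition}\label{Isolated}
If $s\bar\delta<g/2$, then $\cL_s$ has exactly $\dim E(\lambda,\cL)$ eigenvalues, counted by algebraic multiplicity, in $B(\lambda,\omega_1)$, where
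\begin{align*}
\omega_1=\frac{s\bar\delta^2}{1-2(s\bar\delta/g)^2}~.
\end{align*}
\end{proposition}
\begin{proof}
The equation $\omega(1-s\omega/g^2)=s\bar\delta^2$ has two real roots $\omega_\pm$, and
\begin{align*}
\omega_-=\frac{2s\bar\delta^2}{1+\sqrt{1-(2s\bar\delta/g)^2}}\leq\omega_1\leq2s\bar\delta^2<\frac{g^2}{2s}<\omega_+~.
\end{align*}
Let $P$ be the orthogonal projector onto $\ker H$, so that $\|PQ^{1/2}\|\leq\bar\delta$. Suppose that $T\phi=\nu\phi$ with $\|\phi\|=1$, and put $t=\Im\nu=s(Q\phi,\phi)$. The identities $\nu P\phi=\ii sPQ\phi$ and $H\phi=(\nu-\ii sQ)\phi$ give
\begin{align}\label{TwoBounds}
|\nu|^2\|P\phi\|^2\leq s\bar\delta^2t\quad,\quad g^2(1-\|P\phi\|^2)\leq\|H\phi\|^2\leq|\nu|^2-2t^2+st~.
\end{align}
If $t>0$, set $\omega=|\nu|^2/t\geq t$. The last expression in~\eqref{TwoBounds} is at most $t(\omega-t)+st\leq s\omega$. Therefore $\omega(1-s\omega/g^2)\leq s\bar\delta^2$, which means that $\omega\leq\omega_-$ or $\omega\geq\omega_+$. Next, if $|\nu|^2+s|\nu|\leq g^2/2$, then~\eqref{TwoBounds} gives $\|P\phi\|^2\geq1/2$ and $|\nu|^2\leq2s\bar\delta^2t$. In that case either $\nu=0$, or $t>0$ and $\omega<\omega_+$. It follows that $\Spec(T)$ lies in the union of the disjoint closed sets
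\begin{align*}
\{z:\,|z|^2\leq\omega_1\Im z\}\quad,\quad\{z:\,|z|^2\geq\omega_+\Im z\,,\ |z|^2+s|z|\geq g^2/2\}~.
\end{align*}
The same argument, with the same sets, applies to $H+\ii scQ$ for $0\leq c\leq1$. The spectral projector for the first set is thus continuous in $c$, and its rank at $c=0$ is $\dim\ker H$.
\end{proof}

\begin{example}[A Numerical Comparison]
In~\cite[Example 2.7]{OR21}, the simple eigenvalue $\lambda=140.49323$ has $\delta=0.0324770$ and $g=2.68776$. For $s=1$, the values tabulated there give the distance $1.0548\times10^{-3}$. The bounds~\eqref{ORBound} and~\eqref{DOBound} are $3.2\times10^{-2}$ and $4.1\times10^{-3}$, while $\omega_1=1.0551\times10^{-3}$. The bound~\eqref{DOBound} applies up to $s\approx1.3$, and Proposition~\ref{Isolated} applies up to $s\approx41$.
\end{example}

The remaining examples show that the dependence on $N$ is real. By a \textit{model} we mean a pair of real symmetric matrices $\mb H$, $\mb Q$ with $0\leq\mb Q\leq I$, together with a real unit vector $\mb p$ such that $\mb H\mb p=0$. Its \textit{distance} is $\dist(0,\Spec(\mb H+\ii\mb Q))$. In these examples $N$ and $\delta$ are free parameters.

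\begin{example}[Linear Growth]\label{LinearExample}
Let $N$ be odd and $0<\delta\leq1/N$. Define Hermitian matrices of size $N$, and a unit vector, by
\begin{align*}
\mb H_{jk}=\ii N\delta^2\operatorname{sgn}(k-j)\quad,\quad\mb Q_{jk}=N\delta^2\quad,\quad\mb p_j=(-1)^{j-1}/\sqrt N~.
\end{align*}
The matrix $\mb Q$ is non-negative, of rank one, and has norm $N^2\delta^2\leq1$. Since $N$ is odd, $\sum_{k<j}\mb p_k=\sum_{k>j}\mb p_k$ for every $j$. So $\mb H\mb p=0$, and $(\mb Q\mb p,\mb p)=\delta^2$. The matrix $\mb H+\ii\mb Q$ is triangular, with all diagonal entries equal to $\ii N\delta^2$; it is a multiple of the matrix $M_N$ of~\cite{DS}. Pass to an orthonormal eigenbasis of $\mb H$ that contains $\mb p$, with phases chosen so that $(1,\ldots,1)^t$ has real coordinates. We obtain a model of size $N$ with $(\mb Q\mb p,\mb p)=\delta^2$ and distance exactly $N\delta^2$.
\end{example}

\begin{example}[Logarithmic Growth]\label{LogExample}
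Let $N\geq4$ and $0<\delta<1$. Put $m=\lfloor N/4\rfloor$ and $\eta=\delta^2/2$, and define $\kappa>0$ by
\begin{align}\label{Kappa}
\kappa(\pi+\log(1+2\kappa))=N\delta^2/16~.
\end{align}
For $|w|\leq1$, the point $\zeta=1+\ii\kappa(1-w)$ either equals $1$ or has positive imaginary part. Hence the principal branch $f(w)=\pi^{-1}\log\zeta$ is analytic near the closed unit disk, and $0\leq\Im f\leq1$ on that disk. If $|\zeta-1|\leq1/2$, then $|\log\zeta|\leq2|\zeta-1|$. In all cases $(1+2\kappa)^{-1}\leq\sqrt{1+\kappa^2}-\kappa\leq|\zeta|\leq1+2\kappa$, so $|\log\zeta|\leq\pi+\log(1+2\kappa)$. These two bounds give
\begin{align*}
|f(w)|\leq\frac{2\kappa}\pi\,(\pi+\log(1+2\kappa))\,|1-w|\quad\mbox{ for }|w|\leq1~.
\end{align*}

In $L^2$ of the unit circle, let $H_0$ and $Q_0$ be the compressions of multiplication by $\Re f$ and $\Im f$ to the polynomials of degree less than $m$. Then $0\leq Q_0\leq I$, and $H_0+\ii Q_0$ is a triangular Toeplitz matrix whose only eigenvalue is $f(0)$. Let $v$ be the unit multiple of $\sum_{j=1}^m\sin(\pi j/(m+1))w^{j-1}$. Its coefficients form the lowest eigenvector of the discrete Dirichlet Laplacian, so
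\begin{align*}
\|(1-w)v\|=2\sin\frac\pi{2(m+1)}\leq\frac{4\pi}N~.
\end{align*}
By~\eqref{Kappa}, $\|fv\|\leq\eta$. Consequently $\|H_0v\|\leq\eta$ and $(Q_0v,v)\leq\eta$.

We now turn $v$ into an exact null vector without losing the triangular form. Write $-H_0v=\alpha v+\beta v'$, where $\alpha\in\RR$, $\beta\geq0$, and $v'\perp v$ is a unit vector. Let $X$ have the matrix $\left(\begin{smallmatrix}\alpha&\beta\\\beta&-\alpha\end{smallmatrix}\right)$ on the span of $v,v'$, and vanish on its orthogonal complement. If $\beta=0$, simply take $X=\alpha I$. Then $X$ is Hermitian, $Xv=-H_0v$ and $\|X\|\leq\eta$. Set
\begin{align*}
\mb H=\frac1{1+2\eta}\begin{pmatrix}H_0&X\\X&H_0\end{pmatrix}\quad,\quad
\mb Q=\frac1{1+2\eta}\begin{pmatrix}Q_0+\eta&-\ii X\\\ii X&Q_0+\eta\end{pmatrix}\quad,\quad
\mb p=\frac1{\sqrt2}\begin{pmatrix}v\\v\end{pmatrix}~.
\end{align*}
We have $0\leq\mb Q\leq I$, $\mb H\mb p=0$ and $(\mb Q\mb p,\mb p)\leq2\eta/(1+2\eta)<\delta^2$. The lower left block of $\mb H+\ii\mb Q$ vanishes, so its only eigenvalue is $(f(0)+\ii\eta)/(1+2\eta)$.

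It remains to make the matrices real. If $B=B_1+\ii B_2$ is Hermitian, with $B_1,B_2$ real, then $\left(\begin{smallmatrix}B_1&-B_2\\B_2&B_1\end{smallmatrix}\right)$ is real symmetric, and it is carried to $B\oplus B^t$ by a unitary matrix that does not depend on $B$. Make this replacement for $\mb H$ and $\mb Q$, and replace $\mb p$ by $(\Re\mb p,\Im\mb p)$. This preserves the set $\Spec(\mb H+\ii\mb Q)$ and the three properties above. As $\Im f(0)>0$, we have a model of size $4m\leq N$, with $(\mb Q\mb p,\mb p)<\delta^2$, whose distance is at least
\begin{align}\label{ModelDistance}
\frac{|\log(1+\ii\kappa)|}{\pi(1+\delta^2)}~.
\end{align}
\end{example}

\section{A Search Region for~\eqref{KeyTask}}\label{Template}
The algorithm of~\cite{OR21} searches within distance $s\delta^*$ of $[a,b]+\ii s$, and reports that~\eqref{KeyTask} has no solution if no eigenvalue of $\cL_s$ is found. Theorem~\ref{KeyTheorem} suggests using the stadium of height $\omega$,
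\begin{align*}
U_\omega=\bigcup_{x\in[a,b]}B(x,\omega)~.
\end{align*}

\begin{corollary}\label{SearchRegion}
Let $s,r,\omega>0$, and suppose that $N(\lambda,r)\leq N$ for all eigenvalues $\lambda\in[a,b]$ of $\cL$. Put
\begin{align*}
M=\Spec(\cL_s)\cap U_\omega\quad,\quad\gamma=Ns(\delta^*)^2\Big(\frac1\omega+\frac{100(s+2r)}{r^2}\Big)~.
\end{align*}
Every eigenvector $\psi$ sought in~\eqref{KeyTask} satisfies $\varepsilon(\psi,M)^2\leq\gamma$. If there are $m$ orthonormal such eigenvectors, then $\dim E(M,\cL_s)\geq(1-\gamma)m$. In particular, if $\gamma<1$ and $M=\emptyset$, there are none.
\end{corollary}
\begin{proof}
The first claim is~\eqref{EigenvectorCloseness}. For orthonormal $\psi_1,\ldots,\psi_m$ it gives
\begin{align*}
\dim E(M,\cL_s)=\operatorname{tr}(I-\Pi_M)\geq\sum_{k=1}^m\|(I-\Pi_M)\psi_k\|^2\geq(1-\gamma)m~,
\end{align*}
which proves the other two.
\end{proof}

\begin{remark}[The Original Search Region]\label{Original}
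Every point of $U_{s\delta^*}$ is within $s\delta^*$ of $[a,b]+\ii s$. So the stopping rule of~\cite{OR21} is correct whenever $N\delta^*<1/2$ and $r^2/(s+2r)\geq100s\delta^*$, however closely the eigenvalues of $\cL$ are spaced. Under the second condition, the height $\omega=2Ns(\delta^*)^2$ already gives $\gamma\leq1/2+N\delta^*$, so a much thinner region suffices when $N\delta^*$ is small. For $d\geq2$ the restriction on $N\delta^*$ has the right order. Indeed, $\log(1+N(\delta^*)^2)\geq\delta^*\log(1+N\delta^*)$ for $\delta^*<1$, by concavity. Theorem~\ref{Sharpness}(b) below, with a short interval $[a,b]$ around $\lambda$, then shows that the rule can give a wrong answer once $N\delta^*$ exceeds an absolute constant.
\end{remark}

\section{A Realization of the Examples by Schr\"odinger Operators}\label{Realization}
We now show that every model is approximated by a problem of the form~\eqref{ModelProblem}. The construction splits a multiple eigenvalue whose eigenfunctions have linearly independent products. This is the transversality idea of Arnold, as developed by Colin de Verdi\`ere~\cite{CdV}.

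\begin{proposition}\label{Embedding}
Let $d\geq2$, let $s,r,\epsilon>0$, and let $(\mb H,\mb Q,\mb p)$ be a model of size $n$ and distance $D$. There are a box $\Omega\subset\RR^d$, a potential $0\leq V\in L^\infty(\Omega)$, a connected subdomain $R$, and an eigenpair $(\lambda,\psi)$ of $\cL=-\Delta+V$, such that
\begin{align*}
N(\lambda,r)\leq n\quad,\quad|\delta(\psi,R)^2-(\mb Q\mb p,\mb p)|<\epsilon\quad,\quad|s^{-1}\dist(\lambda+\ii s,\Spec(\cL_s))-D|<\epsilon~.
\end{align*}
\end{proposition}
\begin{proof}
The distance of a model depends continuously on its matrices. After adding a small multiple of $I-\mb p\mb p^t$ to $\mb H$, we may assume that $0$ is a simple eigenvalue of $\mb H$. After an orthogonal change of basis and a small change in $\mb Q$, we may also assume that $\mb Q=\operatorname{diag}(q_1,\ldots,q_n)$ with $0<q_j<1$.

\textit{Step 1: a potential in one variable.} Let $h=2^{-n}$, $J=(0,(2n+1)h)$, and $I_j=((2j-1)h,2jh)$ for $1\leq j\leq n$. For $\beta>0$ and $\mb t$ in the cube $\mathcal C=\prod_j[-4^j-1,-4^j+1]$, let $V_0=t_j-\pi^2/h^2$ on $I_j$, and $V_0=\beta$ on the rest of $J$. As $\beta\to\infty$, the ordered Dirichlet eigenvalues of $-d^2/dx^2+V_0$ on $J$ increase to those of the direct sum of the Dirichlet problems on the $I_j$. This follows from the min-max principle, because normalized functions of bounded energy are bounded in $H^1$, and their limits vanish outside the $I_j$. The first $n$ limiting eigenvalues are $t_n<\cdots<t_1$, and the next is at least $3\pi^24^n-4^n-1>0$. By Dini's theorem, each eigenvalue converges uniformly on $\mathcal C$.

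Let $e_j(\mb t)$ be the eigenvalue that tends to $t_j$. For large $\beta$, all other eigenvalues are positive, and the continuous map $\mb t\mapsto(t_j-e_j(\mb t)-4^j)_j$ sends $\mathcal C$ into itself. Choose a fixed point $\mb t$ by Brouwer's theorem. Then $e_j(\mb t)=-4^j$ for every $j$, and $t_j\to-4^j$ as $\beta\to\infty$. Let $u_j$ be the corresponding real normalized eigenfunctions. Any limit point of $u_j$ as $\beta\to\infty$ is an eigenfunction of the direct sum for the eigenvalue $-4^j$, and so vanishes outside $I_j$. Hence $\int_{I_j}u_j^2\,dx\to1$.

\textit{Step 2: a multiple eigenvalue, and the subdomain.} On $\Omega=J\times(0,\pi)\times(0,h)^{d-2}$, consider the Dirichlet operator
\begin{align*}
\cA=-\Delta+V_0(x_1)-(d-2)\pi^2/h^2~.
\end{align*}
Since $3\pi^2/h^2>4^n$, separation of variables shows that $\ker\cA$ has the orthonormal basis
\begin{align*}
\varphi_j=u_j(x_1)\,\sqrt{2/\pi}\,\sin(2^jx_2)\prod_{k=3}^d\sqrt{2/h}\,\sin(\pi x_k/h)\quad,\quad1\leq j\leq n~.
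\end{align*}
Choose $c_j\in(0,\pi)$ with $\frac2\pi\int_0^{c_j}\sin^2(2^jy)\,dy=q_j$. Obtain $R$ from $\Omega$ by removing the sets $\{x_1\in\overline{I_j},\ x_2\leq c_j\}$. It is a connected subdomain. By Step 1, the matrix $\widetilde{\mb Q}$ with entries $\int_{\Omega\setminus R}\varphi_j\varphi_k\,dx$ tends to $\mb Q$ as $\beta\to\infty$. Fix $\beta$ so large that replacing $\mb Q$ by $\widetilde{\mb Q}$ changes $(\mb Q\mb p,\mb p)$ and $D$ by less than $\epsilon/2$.

\textit{Step 3: splitting the eigenvalue.} The product $\sin(2^jy)\sin(2^ky)$ is a cosine polynomial of degree exactly $2^j+2^k$, and these degrees are distinct for distinct pairs $j\leq k$. Also $u_ju_k\not\equiv0$, because each $u_j$ has finitely many zeros. So the products $\varphi_j\varphi_k$, $j\leq k$, are linearly independent. Their Gram matrix is invertible, and hence some real linear combination $W$ of them satisfies $\int_\Omega W\varphi_j\varphi_k\,dx=-\mb H_{jk}$ for all $j,k$. The function $W$ is bounded.

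We use first order perturbation theory~\cite[Chapter II, \S2.3, and Chapter VII, \S1.3]{Kato}, in the following form. For bounded $B$ and $t\to0$, the $n$ eigenvalues of $\cA+tB$ near $0$ are $t\sigma+o(t)$, where $\sigma$ runs through the eigenvalues of the compression of $B$ to $\ker\cA$. The rest of the spectrum stays away from $0$. If $\sigma$ is simple, the eigenvector can be chosen to converge to that of the compression.

For $B=W$ the compression is $-\mb H$. So $\cA+tW$ has an eigenpair $(\lambda_t,\psi_t)$ with $\lambda_t=o(t)$ and $\psi_t\to\sum_j\mb p_j\varphi_j$, and therefore $\delta(\psi_t,R)^2\to(\widetilde{\mb Q}\mb p,\mb p)$. For small $t>0$, at most $n$ eigenvalues of $\cA+tW$ lie within $tr/s$ of $\lambda_t$. For $B=W+\ii\chi_R$ the compression is $\ii-(\mb H+\ii\widetilde{\mb Q})$. So, as $t\downarrow0$,
\begin{align*}
t^{-1}\dist(\lambda_t+\ii t,\Spec(\cA+tW+\ii t\chi_R))\to\dist(0,\Spec(\mb H+\ii\widetilde{\mb Q}))~.
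\end{align*}
Fix a sufficiently small $t>0$. Dilating $\Omega$ and $R$ by the factor $\sqrt{t/s}$ turns $(s/t)(\cA+tW)$ into an operator $-\Delta+V$, and the shift parameter becomes $s$. Adding a constant makes $V$ non-negative, and changes none of the three quantities in the statement.
\end{proof}

To state the sharpness of our bounds, fix $d\geq2$. For an integer $N\geq1$ and $0<\delta<1$, define the worst-case relative distance
\begin{align*}
\Phi(N,\delta)=\lim_{t\to\infty}\,\sup\big\{s^{-1}\dist(\lambda+\ii s,\Spec(\cL_s)):\ \delta(\psi,R)\leq\delta\,,\ N(\lambda,ts)\leq N\big\}~.
\end{align*}
The supremum is over all problems~\eqref{ModelProblem} in $\RR^d$, subdomains $R$, shifts $s>0$ and eigenpairs $(\lambda,\psi)$. It is non-increasing in $t$, so the limit exists, and lower bounds for $\Phi$ hold for every ratio $t=r/s$.

\begin{theorem}\label{Sharpness}
Let $d\geq2$. There is an absolute constant $c>0$ such that the following hold.
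\begin{enumerate}[(a)]
\item $\Phi(N,\delta)\leq N\delta^2$, with equality if $N$ is odd and $N\delta\leq1$.
\item $c\log(1+N\delta^2)\leq\Phi(N,\delta)\leq230\log(1+N\delta^2)$ for all $N\geq1$ and $0<\delta<1$.
\item $\Phi(N,\delta)/\log(N\delta^2)\to1/\pi$ as $\delta\to0$ and $N\delta^2\to\infty$.
\end{enumerate}
The lower bounds persist if $s$ is prescribed, $\cL=-\Delta+V$, $\Omega$ is a box and $R$ is connected.
\end{theorem}
\begin{proof}
For fixed $N$ and $\delta$, the number $\vartheta$ tends to $0$ as $r/s\to\infty$. The upper bounds in (a), (b) and (c) thus follow from~\eqref{Main1}, Corollary~\ref{Unified} and~\eqref{Main2}, respectively.

By Proposition~\ref{Embedding}, $\Phi(N,\delta)$ is at least the distance of any model of size at most $N$ with $(\mb Q\mb p,\mb p)<\delta^2$. This remains true under the restrictions in the last sentence of the theorem. Example~\ref{LinearExample}, with a parameter $\delta'\uparrow\delta$, gives equality in (a). In particular $\Phi(N,\delta)\geq\Phi(1,\delta)=\delta^2$, which gives the lower bound in (b) for $N\leq3$.

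For $N\geq4$, $\Phi(N,\delta)$ is at least the quantity~\eqref{ModelDistance}. By~\eqref{Kappa}, $\kappa$ is a continuous function of $x=N\delta^2$, with $\kappa\sim x/(16\pi)$ as $x\to0$ and $\log\kappa\sim\log x$ as $x\to\infty$. Hence $|\log(1+\ii\kappa)|/\log(1+x)$ is positive and continuous on $(0,\infty)$, with limits $1/(16\pi)$ and $1$ at the two ends. This gives the remaining lower bounds in (b) and (c).
\end{proof}

Letting $N\to\infty$ in (b) shows that, for any $s>0$ and $0<\delta<1$, the distance from $\lambda+\ii s$ to $\Spec(\cL_s)$ can be arbitrarily large while $\delta(\psi,R)\leq\delta$. So for $d\geq2$ the first inequality in~\eqref{ORBound} is false without further hypotheses, and no bound in terms of $s$ and the tolerance alone can replace it.

\section{Concluding Remarks}\label{Conclusions}
The accuracy of the complex shift is governed by $N\delta^2$, where $N$ counts the eigenvalues of $\cL$ in a window that satisfies the hypothesis of Corollary~\ref{Unified}. No smallness of $s$ and no separation of eigenvalues is needed. For $d\geq2$, the order of the eigenvalue bound and its leading constants in the linear and logarithmic regimes are optimal.

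The other numerical constants have not been optimized, and several questions remain. The upper bounds hold for $d=1$, but we have not shown that they are sharp there. We do not know whether the factor $\log N$ in~\eqref{EigenvectorCloseness2} is necessary. Finally, Corollary~\ref{SearchRegion} approximates every localized eigenvector by the computed invariant subspace, but it does not pair these eigenvectors one-to-one with eigenvalues of $\cL_s$.

\end{document}
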